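# Multiple-Instance Learning from Pairwise Similarity without Class Imbalance: Minimax Rates for Independent and Nearly Independent Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**—A bag-level classifier can be trained from similar bag pairs, dissimilar bag pairs, and unlabeled bags. The generalization error bound of Feng et al. for this problem has order at least $1/((2\theta-1)\sqrt m)$, where $\theta$ is the positive class prior and $m$ is the median of the three sample sizes. It is void when the classes are balanced or only one sample is available. We show that the rule defining a positive bag removes both obstacles when each bag consists of at least two independent, identically distributed instances. Assume a known prior $\theta\ge 1/2$ bounded away from one, a Lipschitz loss, and a bounded model with Rademacher complexity $O(N^{-1/2})$. From $n$ pairs of bags of size $r$, we construct an empirical risk with uniform error

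$$O\Big(\min\Big\{\frac{1}{(2\theta-1)\sqrt m},\ n^{-1/4}+\min\{n^{-1/6},r^{-1/2}\}\Big\}\Big).$$

The result extends to random bag sizes. For an arbitrary bag distribution at total variation distance $\tau$ from the independent-instance model, the same method satisfies the bound with second entry $n^{-1/6}+\sqrt\tau$. We prove that both rates are minimax optimal, already for a one-parameter linear model with the double hinge loss.

**Index Terms**—Multiple-Instance Learning, Similar-Dissimilar-Unlabeled Classification, Generalization Error, Minimax Rates

## 1 Introduction

Exact labels are often expensive or confidential, and weakly supervised learning asks what can be learned without them [1]. In *multiple-instance learning* (MIL) [2], an example is a bag of instances, and it is positive exactly when one of its instances is positive. Feng et al. [3], [4] weakened the supervision further. Their learner sees unlabeled bags and pairs of bags marked as having equal or different labels. Building on risk estimators for single instances [5], [6], they obtained a convex method and a generalization error bound [3, Theorem 1].

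That bound contains the factor $1/(2\theta-1)$, and the other approaches to pairwise supervision that we know meet a related obstacle. Bao et al. [7] learn a decision boundary with estimation error $O(n^{-1/4})$ even for balanced classes. To decide which side is positive, however, they need labeled examples or unequal priors. Tate et al. [8] add comparison labels and also assume unequal priors. The moment method of Steinhardt and Liang [9] recovers the risk only up to a permutation of the classes. For single instances the obstacle is unavoidable, because at $\theta=1/2$ exchanging the classes leaves the distribution of similar, dissimilar, and unlabeled data unchanged.

In MIL the two classes are defined asymmetrically. This raises two questions. Can the instances inside the bags reveal which class is positive? If so, how many pairs are needed? We answer both for the classical model of independent instances [10] and for its neighborhoods. We assume nothing about how an instance's label depends on its features. Our contributions are as follows.

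- We construct an empirical risk whose error bound is never worse than that of [3], up to a constant, for $\theta$ bounded away from one. For independent instances it remains consistent at $\theta=1/2$, and also from similar pairs alone or dissimilar pairs alone.
- We determine the minimax rate for independent instances jointly in the three sample sizes, the imbalance $2\theta-1$, the bag size, and the confidence level. At $\theta=1/2$ it passes from $n^{-1/6}$ through $r^{-1/2}$ to $n^{-1/4}$ as the bag size $r$ grows.
- We show that a departure $\tau$ from this model costs $\sqrt\tau$ in the worst case over bag sizes. In particular, the factor $1/(2\theta-1)$ cannot be removed for unrestricted bags.

Several ingredients have precedents. Recovery up to sign from a rank-one covariance is a standard moment technique [9], [11]. The factorization of negative outcomes under an OR rule was used for noisy-OR networks in [12]. Moment matching gives an $n^{-1/6}$ lower bound for two-component mixtures [13], and one of our constructions follows that idea. Our main new step turns any bounded bag function that separates the classes into scores that are *larger on average in the positive class*, with constants free of the dimension and the bag sizes.

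Section 2 gives the background. Section 3 presents the method and its error bound, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

This section fixes the assumptions and recalls the result to be improved.

### 2.1 Binary Classification

Let $P_+$ and $P_-$ be the distributions of an example $X$ given $Y=+1$ and $Y=-1$. Put

$$\theta=\Pr(Y=+1),\qquad \gamma=2\theta-1,\qquad P=\theta P_++(1-\theta)P_-,\qquad \Delta=P_+-P_-.$$

We write $Pf$ for $\int f\,dP$, and similarly for other signed measures. As in [3, Theorem 1], $\theta$ is known. We assume $\theta\in[1/2,\bar\theta]$ for a fixed $\bar\theta<1$. The positive constants $c,C$ depend only on $\bar\theta$ and may change between occurrences. The constants $C_1,\dots,C_4$ also depend only on $\bar\theta$ and are chosen sufficiently large, in that order.

The risk is $R(g)=\mathbb E\,\ell(g(X),Y)$, where $\ell(\cdot,y)$ is 1-Lipschitz. Subtracting a known constant from the risk, we may assume $\ell(0,\pm1)=0$. The model $\mathcal G$ consists of functions bounded in absolute value by $B$. Under every mixture of $P_+$ and $P_-$, its Rademacher complexity satisfies

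$$\mathfrak R_N(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_{i=1}^N\varsigma_i g(X_i)\Big|\le \frac{C_{\mathcal G}}{\sqrt N},$$

where the $\varsigma_i$ are independent random signs. Suprema and selections are assumed measurable. For $\delta\in(0,1/8]$, put

$$L=\log(1/\delta),\qquad \epsilon_N=\frac{C_{\mathcal G}/B+\sqrt L}{\sqrt N},$$

with the convention $1/0=\infty$.

We use two standard facts [14], [15]. For a class of $[-1,1]$-valued functions, empirical means deviate uniformly by at most $2\mathfrak R_N+\sqrt{2L/N}$ with probability at least $1-\delta$. Composition with a 1-Lipschitz function vanishing at zero multiplies $\mathfrak R_N$ by at most two.

### 2.2 Similar-Dissimilar-Unlabeled Classification

Let $\theta_{\rm S}=\theta^2+(1-\theta)^2$ and $\theta_{\rm D}=2\theta(1-\theta)$. We observe three independent i.i.d. samples, of sizes $N_{\rm S},N_{\rm D},N_{\rm U}$, from

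$$\frac{\theta^2P_+\otimes P_++(1-\theta)^2P_-\otimes P_-}{\theta_{\rm S}},\qquad \frac{P_+\otimes P_-+P_-\otimes P_+}{2},\qquad P,$$

respectively. Samples may be empty. Write

$$n=\max\{N_{\rm S},N_{\rm D}\}\ge1,\qquad m=\operatorname{median}\{N_{\rm S},N_{\rm D},N_{\rm U}\}.$$

A single example from sample $j$ has distribution

$$Q_j=\lambda_jP_++(1-\lambda_j)P_-=\alpha_jP+(1-\alpha_j)P_-,\tag{1}$$

where $\lambda_{\rm S}=\theta^2/\theta_{\rm S}$, $\lambda_{\rm D}=1/2$, $\lambda_{\rm U}=\theta$, and $\alpha_j=\lambda_j/\theta$.

The measures $\theta_{\rm S}Q_{\rm S}$, $\theta_{\rm D}Q_{\rm D}$, and $Q_{\rm U}$ are combinations of $\theta P_+$ and $(1-\theta)P_-$, with coefficient vectors $(\theta,1-\theta)$, $(1-\theta,\theta)$, and $(1,1)$. Any two of these vectors have determinant $\pm\gamma$. Solving two of the equations and inserting empirical measures gives the SD, SU, and DU risks of [3], [6]. Let $\widehat R_{\rm lin}$ be the one based on the two largest samples. Its coefficients are at most $1/\gamma$ in absolute value by Cramer's rule. Hence, with probability at least $1-\delta/4$,

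$$\sup_{g\in\mathcal G}|\widehat R_{\rm lin}(g)-R(g)|\le C_1B\epsilon_m/\gamma.\tag{2}$$

Theorem 1 of [3] bounds this deviation for a convex combination of the three risks. Each of them uses a sample of size at most $m$, so that bound is at least $cB\epsilon_m/\gamma$ for every choice of weights.

### 2.3 Multiple-Instance Learning

From now on, $X$ is a finite nonempty bag with $|X|$ instances. Every $g\in\mathcal G$ is defined on all such bags and is invariant under permutations of the instances. We list the instances of each observed bag in an independent uniformly random order.

The model of [3] is

$$\mathcal G=\{\boldsymbol w^\top\boldsymbol\phi:\|\boldsymbol w\|\le C_{\boldsymbol w}\},\qquad \sup_X\|\boldsymbol\phi(X)\|\le C_{\boldsymbol\phi}.\tag{3}$$

As in the analysis there, we regard the feature map as given. This model satisfies our assumptions with $B=C_{\mathcal G}=C_{\boldsymbol w}C_{\boldsymbol\phi}$.

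## 3 Multiple-Instance Learning without Class Imbalance

We first describe the structure inside a bag. We then use it to estimate $\Delta$, and hence the risk.

### 3.1 Generation Process of Training Bags

An *independent-instance model* draws a size $b$ from a distribution $\nu$ on $\{2,3,\dots\}$. It then draws $b$ labeled instances independently from one distribution that does not depend on $b$. The bag label is the largest instance label. Both distributions are arbitrary and unknown. We define the effective bag size as

$$r=\big(\mathbb E\,|X|^{-1/2}\big)^{-2},$$

which is the common size when all bags are equally large.

For any bag distribution, define

$$\tau=\inf\max_{y=\pm}\operatorname{TV}(P_y,P_y^\circ)\in[0,1],$$

where the infimum runs over independent-instance models $(P_+^\circ,P_-^\circ)$ with prior $\theta$. Our method uses neither $r$ nor $\tau$.

We work with the larger of the two pair samples and drop its index from $Q,\lambda,\alpha$. Expanding its distribution gives

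$$Q\otimes Q+\rho\,\Delta\otimes\Delta,\tag{4}$$

where $\rho=\lambda(1-\lambda)$ for similar pairs and $\rho=-1/4$ for dissimilar pairs. In both cases,

$$|\rho|\ge c,\qquad \alpha\ge\frac1{2\bar\theta}>\frac12,\qquad cP\le Q\le CP,\qquad P_\pm\le CQ.\tag{5}$$

### 3.2 Learning the Difference Between the Classes

Let $f_{g,y}=\ell(g(\cdot),y)/B$, and let $\mathcal F$ be the class of these $[-1,1]$-valued functions. Given $N$ pairs $(X_i,X_i')$, let $\widehat Q$ be the empirical measure of their $2N$ bags, and set

$$\widehat\Gamma(f,h)=\frac1\rho\Big[\frac1{2N}\sum_{i=1}^N\big(f(X_i)h(X_i')+h(X_i)f(X_i')\big)-\widehat Qf\,\widehat Qh\Big].$$

By (4), this estimates $\Delta f\,\Delta h$.

Using the first $\lceil n/2\rceil$ pairs and $e_1=C_2\epsilon_n$, choose $h\in\mathcal F$ with

$$G:=\widehat\Gamma(h,h)\ge\sup_{f\in\mathcal F}\widehat\Gamma(f,f)-e_1.$$

If $G\le4e_1$, set $\widehat\Delta=0$. Otherwise set

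$$\widehat\Delta f=\widehat\sigma\,\widehat\Gamma(f,h)/\sqrt G,\tag{6}$$

where $\widehat\sigma$ is an estimate of $\operatorname{sign}(\Delta h)$. The rest of this subsection constructs $\widehat\sigma$.

#### 3.2.1 Three Scores

Let $Q^{(b)}$ be the distribution of the first $b$ instances of a bag drawn from $Q$ conditionally on having size at least $b$. For $X=(x_1,\dots,x_b)$, take independent *reference bags* $W^1,\dots,W^4\sim Q^{(b)}$. An expression such as $h(A,Z)$ means $h$ evaluated on the union of the two lists.

**Size score.** Larger bags are more often positive. With $W\sim Q$ and $\operatorname{sign}(0)=0$, define

$$k_0(X)=\mathbb E\operatorname{sign}(|X|-|W|).$$

**Influence score.** In large bags, conditioning on a negative label can eliminate a rare kind of instance, but can hardly make it more frequent. We therefore count the instances that influence $h$. Form $b$ lists $Z^1,\dots,Z^b$ of length $b-1$. Each entry of each list is copied from the same position of $W^1$ or $W^2$, according to an independent fair coin. Put

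$$\psi(x)=\frac1b\sum_{i=1}^bh(x,Z^i),\qquad \chi(x)=|\psi(x)-\psi(W^3_1)|,\qquad K_1(X)=\sum_{i=1}^b\big(\chi(x_i)-\chi(W^4_i)\big).$$

**Covariance score.** Given the size, disjoint blocks of a negative bag are independent. In a positive bag they are not, since some instance must be positive. For a block length $l\le b/2$, let $A_l$ and $A_l'$ be the first two disjoint blocks of length $l$ in $X$. Let $V_l$ and $V_l'$ be the first $l$ instances of $W^2$ and $W^3$, and let $Z_l$ be the first $b-l$ instances of $W^1$. Put

$$K_2(X)=-\sum_{l\in\{1,\lfloor b/2\rfloor\}}\big(h(A_l,Z_l)-h(V_l,Z_l)\big)\big(h(A_l',Z_l)-h(V_l',Z_l)\big).$$

Set $K_1=K_2=0$ if $b=1$ or $Q(|X|\ge b)=0$. For $i=1,2$, let $k_i(X)$ be the expectation of $K_i(X)$ over the references and coins, and let $\kappa_i=k_i+C_3k_0$.

**Proposition 1.** *Let $h$ be any permutation-invariant bag function with $|h|\le1$.*

*(a) For every bag distribution, $\Delta\kappa_2\ge c(\Delta h)^2-C\tau$.*

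*(b) For every independent-instance model, $\Delta\kappa_1\ge c|\Delta h|-Cr^{-1/2}$. Moreover, $\mathbb E[K_1(X)^2\mid |X|=b]\le C$ for $X\sim Q$ and every possible size $b$.*

Whenever $\Delta\kappa_i$ is positive, the estimable product $\Delta h\,\Delta\kappa_i$ has the sign of $\Delta h$.

#### 3.2.2 Estimating the Sign

Let $M=\lceil8\log(8/\delta)\rceil$, and suppose $n\ge4M$. From the unused pairs, form $M$ disjoint groups of $2N$ pairs, where $N=\lfloor n/(4M)\rfloor$. In each group, do the following.

1. Use the first bags of the first $N$ pairs as references. Define $\widehat k_0$ by averaging over them.
2. For each size $b$, keep the references of size at least $b$, truncate them to length $b$, and arrange them in consecutive disjoint quadruples, each with its own coins. On bags of size $b$, let $\widehat k_i$ be the average of $K_i$ over these quadruples, or zero if there are none.
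3. On the other $N$ pairs, compute $\widehat\Gamma(h,\widehat\kappa_i)$, where $\widehat\kappa_i=\widehat k_i+C_3\widehat k_0$.

Following the median-of-means device [16], let $T_i$ be the median of these $M$ values. With $e_2=C_4\sqrt{L/n}$, set

$$\widehat\sigma=\begin{cases}\operatorname{sign}(T_2)&\text{if }|T_2|>e_2,\\ \operatorname{sign}(T_1)&\text{otherwise,}\end{cases}\tag{7}$$

replacing a zero value by $+1$.

### 3.3 Learning A Bag-Level Binary Classifier

Take $\widehat Q$ from the first $\lceil n/2\rceil$ pairs. Since $P_+=Q+(1-\lambda)\Delta$ and $P_-=Q-\lambda\Delta$, we define

$$\widehat R_{\rm pair}(g)=B\theta\big(\widehat Q+(1-\lambda)\widehat\Delta\big)f_{g,+1}+B(1-\theta)\big(\widehat Q-\lambda\widehat\Delta\big)f_{g,-1}.\tag{8}$$

If $n<4M$, we set $\widehat R_{\rm pair}=0$ instead.

The final empirical risk $\widehat R(g)$ is the point nearest to $\widehat R_{\rm pair}(g)$ in the interval with center $\widehat R_{\rm lin}(g)$ and radius $C_1B\epsilon_m/\gamma$. If $m=0$ or $\gamma=0$, the interval is the whole line.

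#### 3.3.1 Implementation with Specific Losses

For a general model, selecting $h$ and minimizing $\widehat R$ may be computationally hard. For the model (3), there is a convex version. Suppose that $\ell$ is convex and $\ell(z,+1)-\ell(z,-1)=-z$. An example is the double hinge loss $\max\{-yz,0,(1-yz)/2\}$ [17] analyzed in [3]. Let $\bar\ell(z)$ be the average of $\ell(z,+1)$ and $\ell(z,-1)$. The factorization of [18] reads

$$R(\boldsymbol w)=P\,\bar\ell(\boldsymbol w^\top\boldsymbol\phi)-\tfrac12\boldsymbol w^\top\boldsymbol\mu,\qquad \boldsymbol\mu=\mathbb E[Y\boldsymbol\phi(X)].$$

Apply our construction to the linear loss $-yz$. Selecting $h$ is then a symmetric eigenvector problem, and (7) takes polynomially many evaluations of $h$. The two risk estimates have the form $-\boldsymbol w^\top\widehat{\boldsymbol\mu}_{\rm pair}$ and $-\boldsymbol w^\top\widehat{\boldsymbol\mu}_{\rm lin}$. Let $\widehat{\boldsymbol\mu}$ be the projection of $\widehat{\boldsymbol\mu}_{\rm pair}$ onto the ball with center $\widehat{\boldsymbol\mu}_{\rm lin}$ and radius $C_1C_{\boldsymbol\phi}\epsilon_m/\gamma$.

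Suppose that $m'=\max\{N_{\rm U},\min\{N_{\rm S},N_{\rm D}\}\}\ge1$. Let $\widehat P=\widehat Q_{\rm U}$ if $m'=N_{\rm U}$, and $\widehat P=\theta_{\rm S}\widehat Q_{\rm S}+\theta_{\rm D}\widehat Q_{\rm D}$ otherwise. Then

$$\widehat R_{\rm cvx}(\boldsymbol w)=\widehat P\,\bar\ell(\boldsymbol w^\top\boldsymbol\phi)-\tfrac12\boldsymbol w^\top\widehat{\boldsymbol\mu}$$

is convex in $\boldsymbol w$.

#### 3.3.2 Analysis of Generalization Error Bound

Let $s=\sup_{f\in\mathcal F}|\Delta f|$ measure how well the model separates the classes, and define

$$\omega_{\rm dep}(\tau)=\Big(\frac Ln\Big)^{1/6}+\sqrt\tau,\qquad \omega_{\rm ind}(r)=\Big(\frac Ln\Big)^{1/4}+\min\Big\{\Big(\frac Ln\Big)^{1/6},\frac1{\sqrt r}\Big\}.$$

**Theorem 1.** *Assume the conditions of Section 2. For an arbitrary bag distribution, let $\omega=\omega_{\rm dep}(\tau)$. For an independent-instance model, one may instead take $\omega=\omega_{\rm ind}(r)$. With probability at least $1-\delta$,*

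$$\sup_{g\in\mathcal G}|\widehat R(g)-R(g)|\le CB\min\Big\{\frac{\epsilon_m}{2\theta-1},\ \sqrt{\epsilon_n}+\omega\Big\}.\tag{9}$$

*If $s\ge C\omega$, then on the same event*

$$\sup_{g\in\mathcal G}|\widehat R(g)-R(g)|\le CB\epsilon_n/s.\tag{10}$$

A minimizer of $\widehat R$ therefore has excess risk over $\mathcal G$ at most twice these bounds.

The first entry in (9) recovers the bound of [3] under the same sampling assumptions. The second involves neither $2\theta-1$ nor $m$. For each fixed independent-instance model with $s>0$ and fixed $\delta$, the condition for (10) holds for all large $n$. The parametric rate $n^{-1/2}$ is then attained even for balanced classes and a single kind of pair.

**Corollary 1.** *In the setting of Section 3.3.1, with probability at least $1-2\delta$, the conclusions of Theorem 1 hold for $\widehat R_{\rm cvx}$ with the additional term $CB\epsilon_{m'}$ and with $s=\|\Delta\boldsymbol\phi\|/C_{\boldsymbol\phi}$. The additional term does not change the order of (9) when $m'\ge\sqrt{nL}$.*

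## 4 Minimax Lower Bounds

We now show that (9) has the best possible order. Take instances in $\{-1,0,1\}$, the double hinge loss, and

$$\mathcal G=\{w\phi:|w|\le1\},\qquad \phi(X)=\operatorname{sign}\Big(\sum_{x\in X}x\Big).$$

This is a model of the form (3), with $B=C_{\mathcal G}=1$.

**Theorem 2.** *Fix $\theta\in[1/2,\bar\theta]$, $\delta\in(0,1/8]$, and sample sizes with $n\ge L$. Consider either of the following families with prior $\theta$:*

*(a) independent-instance models whose bags have a given size $r\ge2$, with $\omega=\omega_{\rm ind}(r)$;*

*(b) distributions with bags of size two and $\tau\le\tau_0$, for a given $\tau_0\in[0,1]$, with $\omega=\omega_{\rm dep}(\tau_0)$.*

*For every possibly randomized estimator $\widetilde R$, the family contains a distribution under which, with probability greater than $\delta$,*

$$\sup_{g\in\mathcal G}|\widetilde R(g)-R(g)|\ge c\min\Big\{\frac{\sqrt{L/m}}{2\theta-1},\ \omega\Big\}.$$

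*The same lower bound holds for the excess risk over $\mathcal G$ of every learner with output in $\mathcal G$.*

For this model, $\epsilon_N$ has order $\sqrt{L/N}$ and $\sqrt{\epsilon_n}\le C\omega$, so Theorems 1 and 2 match up to constants. Table 1 lists the resulting rates in the cases where the earlier bound is void.

TABLE 1: Minimax error at fixed confidence when $\theta=1/2$ or $m=0$.

| Bags | Minimax error |
|---|---|
| Independent instances, $2\le r\le n^{1/3}$ | $n^{-1/6}$ |
| Independent instances, $n^{1/3}\le r\le n^{1/2}$ | $r^{-1/2}$ |
| Independent instances, $r\ge n^{1/2}$ | $n^{-1/4}$ |
| $\tau\le\tau_0$, worst case over bag sizes | $n^{-1/6}+\sqrt{\tau_0}$ |
| Unrestricted | $1$ |

At $\theta=1/2$, these lower bounds hold for any number of unlabeled bags.

## 5 Conclusion

For independent or nearly independent instances, the rule defining a positive bag supplies information that earlier methods took from class imbalance. This yields a generalization error bound that remains informative at $\theta=1/2$ and with only one kind of pair, together with matching lower bounds.

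Our analysis assumes a known prior in $[1/2,\bar\theta]$. We have not optimized the constants or the dependence on $C_{\mathcal G}/B$, and we have not evaluated the method experimentally. The optimal joint dependence on $r$ and $\tau$ for large dependent bags remains open.

## Appendix A: Proof of Proposition 1

### A.1 Reduction to a Fixed Bag Size

Fix an independent-instance model. Let $p$ be the instance marginal, $q$ the distribution of a negative instance, and $a\in(0,1)$ the probability that an instance is negative. Writing $p^b$ for a product measure, we have

$$aq\le p,\qquad P=\sum_b\nu(b)p^b,\qquad P_-=\sum_b\nu_-(b)q^b,$$

where $\nu_-(b)=\beta(b)\nu(b)$ and $\beta(b)=a^b/(1-\theta)$. The function $\beta$ is decreasing and has mean one under $\nu$. Below, $b$ ranges over the support of $\nu$.

Conditioning $cP\le Q\le CP$ on an event determined by the size gives

$$cp^b\le Q^{(b)}\le Cp^b,\qquad Q(\cdot\mid |X|=b)\le Cp^b.\tag{11}$$

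Let $y_b=\nu_-([b,\infty))/\nu([b,\infty))$, which lies in $[0,1]$ because $\beta$ is decreasing. By (1),

$$Q^{(b)}=\alpha_bp^b+(1-\alpha_b)q^b,\qquad \alpha_b=\frac{\alpha}{\alpha+(1-\alpha)y_b}.\tag{12}$$

Thus $\alpha_b$ lies between $\alpha$ and $1$, and (5) gives $2\alpha_b-1\ge c$.

Put

$$t=\sum_b|\nu(b)-\nu_-(b)|\le2,\qquad \mathcal T=\{b:\beta(b)\ge1/2\}.$$

Then $\nu(\mathcal T^c)\le2t$, and $a^{-b}\le C$ for $b\in\mathcal T$. We claim that any function $k$ with $\sup_bp^b|k|\le C$ satisfies

$$\Big|\theta\Delta k-\sum_{b\in\mathcal T}\nu(b)(p^b-q^b)k\Big|\le Ct.\tag{13}$$

Indeed, $\theta\Delta k=(P-P_-)k=\sum_b[\nu(b)p^bk-\nu_-(b)q^bk]$. Since $a^bq^b\le p^b$, each summand is at most $C\nu(b)$ in absolute value. This controls the sum over $\mathcal T^c$. On $\mathcal T$ we have $q^b|k|\le C$, so replacing $\nu_-$ by $\nu$ costs at most $Ct$.

In particular, with $d_b=|(p^b-q^b)h|$,

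$$|\Delta h|\le C\Big(\sum_{b\in\mathcal T}\nu(b)d_b+t\Big),\qquad (\Delta h)^2\le C\Big(\sum_{b\in\mathcal T}\nu(b)d_b^2+t\Big).\tag{14}$$

The size score compensates for the error $t$. The bilinear form $J(\mu,\mu')=\sum_{b,b'}\mu(b)\mu'(b')\operatorname{sign}(b-b')$ is antisymmetric. For independent $b,b'\sim\nu$, it follows that

$$\theta\Delta k_0=J\big(\nu-\nu_-,\ \alpha\nu+(1-\alpha)\nu_-\big)=J(\nu,\nu_-)=\tfrac12\mathbb E|\beta(b)-\beta(b')|\ge t/2.\tag{15}$$

The last equality uses the monotonicity of $\beta$, and the inequality is Jensen's.

### A.2 Proof of Part (a)

Take $\tau'>\tau$ and an independent-instance model within distance $\tau'$. The objects $p,q,a,\nu,\alpha_b,t,\mathcal T,d_b$ refer to this model, and its other objects carry a circle. The scores $k_0$ and $k_2$ are still formed from the true $Q$. Note that $|k_2|\le8$.

Let $u_b=Q^\circ(|X|\ge b)$ and $\tau_b=\operatorname{TV}(Q^{(b)},Q^{\circ(b)})$, with $\tau_b=1$ if $Q^{(b)}$ is undefined. Comparing conditional probabilities gives $\tau_b\le\min\{1,2\tau'/u_b\}$. Also, $\nu(b)\le C(u_b-u_{b+1})$ by (5). Hence

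$$\sum_b\nu(b)\tau_b^2\le C\int_0^1\min\{1,4\tau'^2/u^2\}\,du\le C\tau'.\tag{16}$$

We show that, for $b\in\mathcal T$,

$$(p^b-q^b)k_2\ge cd_b^2-C\tau_b^2.\tag{17}$$

This is immediate if $Q^{(b)}$ is undefined, because $d_b\le2$. Otherwise, fix $l$, condition on $Z_l$, and put $f=h(\cdot,Z_l)$ and $D_l=(p^l-q^l)f$. By (12),

$$\mathbb Ef(V_l)=\mathbb Ef(V_l')=\alpha_bp^lf+(1-\alpha_b)q^lf+\xi,\qquad|\xi|\le2\tau_b.$$

The blocks $A_l,A_l',V_l,V_l'$ are independent when $X\sim p^b$ and when $X\sim q^b$. The $l$-th term of $K_2$ has conditional mean $-((1-\alpha_b)D_l-\xi)^2$ in the first case and $-(\alpha_bD_l+\xi)^2$ in the second. The difference is

$$(2\alpha_b-1)D_l^2+2D_l\xi\ge cD_l^2-C\tau_b^2.\tag{18}$$

To bound $d_b$, change $p^b$ into $q^b$ one block at a time. Use two blocks of length $\lfloor b/2\rfloor$ and, if $b$ is odd, one of length one. By the symmetry of $h$, each step changes the mean, up to sign, by the average of $D_l$ over a product of copies of $p$ and $q$. This product is at most $a^{-b}p^{b-l}$. By (11), it is at most $C$ times the distribution of $Z_l$ under $Q^{\circ(b)}$. Since $|D_l|\le2$, passing to the true distribution of $Z_l$ gives

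$$d_b\le C\sum_l\big(\mathbb E|D_l|+\tau_b\big).$$

Squaring and combining with (18) proves (17).

The functions $k_0$ and $k_0^\circ$ differ by at most $2\tau'$ everywhere. Thus (13) and (15)–(17) give

$$\theta\Delta^\circ\kappa_2\ge c\sum_{b\in\mathcal T}\nu(b)d_b^2+(C_3/2-C)t-C(1+C_3)\tau',$$

where $C$ does not depend on $C_3$. Choose $C_3$ so that the coefficient of $t$ is at least one. By (14), $\Delta^\circ\kappa_2\ge c(\Delta^\circ h)^2-C\tau'$. Both $h$ and $\kappa_2$ are bounded, so replacing $\Delta^\circ$ by $\Delta$ costs at most $C\tau'$. Letting $\tau'\downarrow\tau$ completes the proof. ∎

### A.3 Proof of Part (b)

Let $\mathbb E_p$ denote expectation when $X$ and the four references are independent with distribution $p^b$. We first prove

$$\mathbb E_p\operatorname{Var}_p(\psi)\le2/b.\tag{19}$$

Let $h=\sum_{I\subseteq[b]}h_I$ be the Hoeffding decomposition under $p^b$ [19, Ch. 8]. Here $h_I$ depends only on the coordinates in $I$ and has mean zero in each of them, and $\sum_I\|h_I\|^2\le1$. Centering $h$ in its first argument gives $\widetilde h=\sum_{I\ni1}h_I$. With an independent $x\sim p$,

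$$\mathbb E_p\operatorname{Var}_p(\psi)=\frac1{b^2}\sum_{i,i'}\mathbb E_p\big[\widetilde h(x,Z^i)\widetilde h(x,Z^{i'})\big].$$

The diagonal terms contribute at most $1/b$. For $i\ne i'$, independently at each position, the two lists share their entry with probability $1/2$ and have independent entries otherwise. The corresponding expectation is therefore

$$\sum_{I\ni1}2^{1-|I|}\|h_I\|^2=\frac1b\sum_I|I|\,2^{1-|I|}\|h_I\|^2\le\frac1b.$$

The equality uses the symmetry of $h$. This proves (19).

It follows that $\mathbb E_p[p(\chi^2)]=2\,\mathbb E_p\operatorname{Var}_p(\psi)\le4/b$. Given $\chi$, the summands of $K_1$ are independent and centered under $\mathbb E_p$, so $\mathbb E_pK_1^2\le8$. At most five bags are involved, so (11) transfers these bounds to the actual distributions:

$$\mathbb E[p\chi]\le C/\sqrt b,\qquad p^b|k_1|\le C,\qquad \mathbb E[K_1^2\mid|X|=b]\le C.\tag{20}$$

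Now fix $b\in\mathcal T$. For $v\in[0,1]$, let $p_v=(1-v)p+vq$. If $W^1,W^2\sim p_v^b$, then each $Z^i$ has distribution $p_v^{b-1}$. By symmetry,

$$\frac{d}{dv}\,p_v^bh=\mathbb E_{W^1,W^2\sim p_v^b}\big[b(q-p)\psi\big].$$

Since $p_v^b\le a^{-b}p^b\le CQ^{(b)}$, integration over $v$ gives

$$d_b\le C\,\mathbb E|b(p-q)\psi|.\tag{21}$$

Let $p_+$ be the distribution of a positive instance, and put $\eta=(1-a)/a$. Then $p-q=\eta(p_+-p)$. Subtracting a constant from $\psi$ does not change $(p-q)\psi$, so

$$|(p-q)\psi|\le\eta(p_+\chi+p\chi)=(p-q)\chi+2\eta\,p\chi.$$

Moreover, $b\eta\le(1+\eta)^b=a^{-b}\le C$. Together with (20) and (21), this yields

$$(p^b-q^b)k_1=\mathbb E[b(p-q)\chi]\ge cd_b-C/\sqrt b.$$

By (13) and (15),

$$\theta\Delta\kappa_1\ge c\sum_{b\in\mathcal T}\nu(b)d_b-Cr^{-1/2}+(C_3/2-C)t.$$

For sufficiently large $C_3$, the claim follows from (14). ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

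On the event (2), the interval defining $\widehat R(g)$ contains $R(g)$. The error of $\widehat R$ is then at most $2C_1B\epsilon_m/\gamma$, and also at most the error of $\widehat R_{\rm pair}$. It remains to bound the latter. If $n<4M$, then $\epsilon_n\ge c$, and the required bounds follow from $|R|\le B$ and $s\le2$. Assume $n\ge4M$.

**Step 1: estimation up to sign.** Apply the identity $xy=((x+y)^2-(x-y)^2)/4$ and contraction. The functions $f(X)f'(X')$, with $f,f'\in\mathcal F$, then have Rademacher complexity at most $8\mathfrak R_N(\mathcal F)\le32C_{\mathcal G}/(B\sqrt N)$. By (4) and Section 2.1, with probability at least $1-\delta/4$,

$$\sup_f|(\widehat Q-Q)f|\le e_1,\qquad \sup_{f,f'}|\widehat\Gamma(f,f')-\Delta f\,\Delta f'|\le e_1.\tag{22}$$

On this event, $s^2\le G+2e_1$. If $G\le4e_1$, then $s^2\le6e_1$, so the estimate $\widehat\Delta=0$ has error at most $C\min\{\sqrt{e_1},e_1/s\}$.

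If $G>4e_1$, then $s^2\le3G/2$ and

$$(\Delta h)^2\ge3G/4\ge s^2/2.\tag{23}$$

Let $\sigma=\operatorname{sign}(\Delta h)$. Since $\big||\Delta h|-\sqrt G\big|\le e_1/\sqrt G$,

$$\sup_f\Big|\sigma\frac{\widehat\Gamma(f,h)}{\sqrt G}-\Delta f\Big|\le\frac{e_1}{\sqrt G}+\frac{se_1}{G}\le C\min\{\sqrt{e_1},e_1/s\}.\tag{24}$$

**Step 2: accuracy of the test statistics.** Condition on the first $\lceil n/2\rceil$ pairs, which fixes $h$. Consider $i=2$ for an arbitrary distribution, and also $i=1$ for an independent-instance model. In each case $\mathbb E[K_i^2\mid|X|=b]\le C$ for $X\sim Q$.

In one group, the number $J_b$ of references of size at least $b$ is binomial with parameters $N$ and $u_b=Q(|X|\ge b)$. Given $J_b$, their truncations are independent draws from $Q^{(b)}$. For an independent $X\sim Q$, we obtain

$$\mathbb E\big[(\widehat k_i-k_i)^2(X)\mid|X|=b\big]\le\mathbb E\frac{C}{J_b+1}\le\frac C{Nu_b}.$$

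This includes the case $J_b<4$, in which $\widehat k_i=0$. Summing over sizes gives

$$\mathbb E\,Q|\widehat k_i-k_i|\le\frac C{\sqrt N}\sum_{b:u_b>0}\frac{u_b-u_{b+1}}{\sqrt{u_b}}\le\frac C{\sqrt N}\int_0^1\frac{du}{\sqrt u}\le\frac C{\sqrt N}.$$

The bounded average $\widehat k_0$ satisfies the same bound. By (5), $\mathbb E|\Delta(\widehat\kappa_i-\kappa_i)|\le C/\sqrt N$. Jensen's inequality also gives $\mathbb E\,Q\widehat\kappa_i^2\le C$.

Now condition on $\widehat\kappa_i$ as well. The first average in $\widehat\Gamma(h,\widehat\kappa_i)$ has variance at most $Q\widehat\kappa_i^2/N$. The product term satisfies

$$|\widehat Qh\,\widehat Q\widehat\kappa_i-Qh\,Q\widehat\kappa_i|\le|(\widehat Q-Q)\widehat\kappa_i|+|Q\widehat\kappa_i|\,|(\widehat Q-Q)h|,$$

and the right side has conditional mean at most $2\sqrt{Q\widehat\kappa_i^2/N}$. Combining these estimates with (4),

$$\mathbb E\big|\widehat\Gamma(h,\widehat\kappa_i)-\Delta h\,\Delta\kappa_i\big|\le C/\sqrt N\le C\sqrt{L/n}.$$

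For large $C_4$, Markov's inequality shows that a group has error above $e_2$ with probability at most $1/4$. The groups are independent, so Hoeffding's inequality gives

$$|T_i-\Delta h\,\Delta\kappa_i|\le e_2\tag{25}$$

except with probability $e^{-M/8}\le\delta/8$. The events (2), (22), and (25) therefore hold together with probability at least $1-\delta$.

**Step 3: correctness of the sign.** Suppose that $|\Delta h|\ge C(e_2^{1/3}+\sqrt\tau)$. Proposition 1(a) gives $\Delta\kappa_2>0$ and $|\Delta h|\,\Delta\kappa_2>2e_2$. By (25), rule (7) uses $T_2$ and returns $\sigma$.

In an independent-instance model, $\Delta\kappa_2\ge0$ always holds. Thus (7) is correct whenever it uses $T_2$. By Proposition 1(b), $T_1$ has the correct sign if $|\Delta h|\ge C(\sqrt{e_2}+r^{-1/2})$.

For either choice of $\omega$, we conclude that $\widehat\sigma=\sigma$ whenever $|\Delta h|\ge C\omega$.

**Step 4: conclusion.** If $G>4e_1$ and the sign is wrong, then $s<C\omega$ by (23), and the error in (24) grows by at most $2s$. In all cases,

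$$\sup_f|(\widehat\Delta-\Delta)f|\le C\min\{\sqrt{e_1},e_1/s\}+2s\,\mathbf 1\{s<C\omega\}.$$

The error of $\widehat Q$ is at most $\min\{2,e_1\}\le C\min\{\sqrt{e_1},e_1/s\}$. Substitution in (8) proves (9) and (10). ∎

**Proof of Corollary 1.** For the linear loss, the uniform error of $-\boldsymbol w^\top\boldsymbol v$ is $C_{\boldsymbol w}\|\boldsymbol v-\boldsymbol\mu\|$, and $s=\|\Delta\boldsymbol\phi\|/C_{\boldsymbol\phi}$. On the event (2), the ball defining $\widehat{\boldsymbol\mu}$ contains $\boldsymbol\mu$. Projection onto it does not increase the distance to $\boldsymbol\mu$, and leaves a distance of at most its diameter. Hence the proof above bounds $C_{\boldsymbol w}\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|$ as in (9) and (10).

Since $P=Q_{\rm U}=\theta_{\rm S}Q_{\rm S}+\theta_{\rm D}Q_{\rm D}$, Section 2.1 bounds the error in the term containing $\bar\ell$ by $CB\epsilon_{m'}$ with probability at least $1-\delta$. Finally, $m'\ge m$ gives $\epsilon_{m'}\le\epsilon_m/\gamma$, and $m'\ge\sqrt{nL}$ gives $\epsilon_{m'}\le C\sqrt{\epsilon_n}$. ∎

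## Appendix C: Proof of Theorem 2

We construct three pairs of distributions, each indexed by $\sigma=\pm1$.

**Step 1: constructions.** Let $*$ index a largest sample among S, D, and U. For a parameter $0<t\le c$, put

$$u=(1-\alpha_*)t,\qquad v=-\alpha_*t.$$

Then $u-v=t$ and $|u|,|v|\le2t$. Take an instance distribution $p_0$ and a function $z=z_\sigma$ with $p_0z=0$, $|z|\le1$, and $p_0(z^2)\le1/r$. With $\Lambda_u(X)=\prod_{i=1}^r(1+uz(x_i))$, define

$$P=\Lambda_up_0^r,\qquad P_-=\Lambda_vp_0^r,\qquad P_+=\frac{P-(1-\theta)P_-}{\theta}.$$

Let $a=(1-\theta)^{1/r}$, so that $1-a\ge1/(2r)$. The display defines an independent-instance model whenever $a(1+vz)\le1+uz$. Indeed, draw $x$ from $(1+uz)p_0$ and label it negative with probability $a(1+vz(x))/(1+uz(x))$. For $t\le1/4$,

$$(1+uz)-a(1+vz)=tz+(1-a)(1+vz)\ge tz+\frac1{4r}.$$

The right side is nonnegative in the first two of the following constructions.

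- *Sparse.* Take $p_0(1)=p_0(-1)=1/(4r)$, with the remaining mass at $0$, and $z(x)=\mathbf 1\{x=\sigma\}-1/(4r)$.
- *Dense.* Take $p_0(1)=p_0(-1)=1/2$, $z(x)=\sigma x/\sqrt r$, and $t\le1/(40\sqrt r)$.
- *Dependent.* Take the dense construction with $r=2$, and delete the quadratic terms from $\Lambda_u$ and $\Lambda_v$.

In the last two constructions, $\Lambda_u$ and $\Lambda_v$ are within $0.06$ of one. The densities of $P_\pm$ relative to $p_0^r$ are therefore at least $1/2$. The dependent construction changes these densities by at most $Ct^2$ and preserves their integrals, so it is valid and has $\tau\le Ct^2$.

**Step 2: separation of the risks.** By symmetry, $p_0^r\phi=0$ and $p_0^r[\phi\sum_iz(x_i)]=\sigma c_r$ for some number $c_r$. In the dense and dependent constructions, Hölder's inequality and $\mathbb E(\sum_ix_i)^4\le3r^2$ give $c_r=\mathbb E|\sum_ix_i|/\sqrt r\ge1/\sqrt3$. In the sparse construction, counting only bags with exactly one nonzero instance gives

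$$c_r=\tfrac12\mathbb E\Big|\sum_ix_i\Big|\ge\tfrac14\Big(1-\frac1{2r}\Big)^{r-1}\ge\frac18.$$

The terms of degree at least two in $\Lambda_u$ have total squared $L^2(p_0^r)$ norm at most $\sum_{k\ge2}u^{2k}/k!\le Ct^4$, and likewise for $\Lambda_v$. Hence

$$\mu_\sigma:=\mathbb E[Y\phi(X)]=P\phi-2(1-\theta)P_-\phi=\sigma c_r(1-\gamma\alpha_*)t+O(t^2).$$

For $*={\rm S},{\rm D},{\rm U}$, the factor $1-\gamma\alpha_*$ equals $(1-\theta)/\theta_{\rm S}$, $1/(2\theta)$, and $2(1-\theta)$, respectively. Each is at least $1-\bar\theta$. Thus $\sigma\mu_\sigma\ge c't$ for sufficiently small $t$, where $c'>0$ depends only on $\bar\theta$.

The double hinge risk is $R(w\phi)=(1-w\mu_\sigma)/2$. An estimate of $R(\phi)$ with error below $c't/2$ therefore determines $\sigma$. So does a classifier in $\mathcal G$ with excess risk below $c't/2$.

**Step 3: closeness of the observations.** Let $F_j^\sigma$ be the density of one observation from sample $j$, relative to $p_0^r$ or $p_0^{2r}$. It is a linear combination of $\Lambda_u,\Lambda_v$ or their tensor products, with coefficients of absolute sum at most nine.

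Expand it in the orthogonal monomials $\prod_{i\in I}z(x_i)$. The constant term is one. By (1), the part of degree one is

$$\big(\alpha_ju+(1-\alpha_j)v\big)\sum_iz(x_i)=(\alpha_j-\alpha_*)t\sum_iz(x_i).$$

The part of degree $k$ has squared norm at most

$$81(2t)^{2k}\binom{2r}{k}r^{-k}\le81(8t^2)^k/k!.$$

Let $H_j^2=\int\big(\sqrt{F_j^+}-\sqrt{F_j^-}\big)^2$. In the sparse construction, use $H_j^2\le2\|F_j^+-1\|^2+2\|F_j^--1\|^2$. In the other two, $F_j^\sigma\ge1/4$ gives $H_j^2\le\|F_j^+-F_j^-\|^2$, and all even degrees cancel. The dependent construction has no terms of degree above two. Thus

$$H_j^2\le C\big((\alpha_j-\alpha_*)^2t^2+\zeta\big),$$

where $\zeta=t^4$, $t^6$, and $0$ in the sparse, dense, and dependent constructions, respectively.

Since $\alpha_{\rm S}-1=(1-\theta)\gamma/\theta_{\rm S}$ and $1-\alpha_{\rm D}=\gamma/(2\theta)$, we have $|\alpha_j-\alpha_*|\le2\gamma$. The samples other than $*$ have size at most $m$. If $*={\rm U}$, then $u=0$ and $H_{\rm U}=0$. Otherwise all three samples have size at most $n$. In either case,

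$$\sum_jN_jH_j^2\le C(m\gamma^2t^2+n\zeta).\tag{26}$$

**Step 4: testing.** Let $A=\sqrt{L/m}/\gamma$. In the three constructions, respectively, choose

$$t=c\min\{A,(L/n)^{1/4}\},\qquad t=c\min\{A,(L/n)^{1/6},r^{-1/2}\},\qquad t=c\min\{A,\sqrt{\tau_0}\}.$$

The last construction is omitted if $\tau_0=0$. For small $c$, all restrictions on $t$ hold and the dependent construction has $\tau\le\tau_0$. Moreover, each $H_j^2$ is at most one, and (26) is at most $L/8$.

Le Cam's inequality states that $\int\min\{F,F'\}\ge\frac12\big(\int\sqrt{FF'}\big)^2$ for probability densities $F,F'$ [20, Sec. 2.4]. Hence every test of $\sigma$ errs, under one of the two hypotheses, with probability at least

$$\frac14\prod_j(1-H_j^2/2)^{2N_j}\ge\frac14\exp\Big(-2\sum_jN_jH_j^2\Big)\ge\frac14\delta^{1/4}>\delta.$$

By Step 2, each construction gives the lower bound $c't/2$. For (a), take the better of the sparse and dense constructions. For (b), take the better of the dense construction with $r=2$ and the dependent construction. The inequality

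$$\min\{A,x+y\}\le2\max\big\{\min\{A,x\},\min\{A,y\}\big\}$$

completes the proof. ∎
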